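# The leading constant of aggregate max in windowed streaming

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the aggregate max problem, an online algorithm stores at most $k$ of the last $n$ items of a stream and earns the largest stored value at every step. Becchetti and Koutsoupias placed the competitive ratio between roughly $1+1/(66k)$ and $k/(k-1)$, both against the true window maximum and against an offline algorithm with memory $k$. For the first benchmark we determine the leading constant: in the worst case over $n$, the optimal ratio is $1+(\frac{\ln 2}{2}+o(1))/k$ as $k\to\infty$, for deterministic as well as randomized algorithms. For the same benchmark and every $k\ge1$, the optimal ratio of deterministic comparison-based algorithms is exactly $2^{1/k}$. For the second benchmark we show that the coefficient of $1/k$ lies asymptotically between $8/117$ and $(8\ln 2)/27$. This reduces the gap from a factor of 66 to about 3 and separates the two benchmarks.

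## 1 Introduction

Suppose that a device receives one offer per time step, that each offer is valid for $n$ steps, and that the device has room for only $k$ offers. At every step it profits from the best valid offer it has kept. A modest offer may become the best one when its predecessors expire, so the device must weigh value against remaining lifetime.

This is the *online aggregate max problem* of Becchetti and Koutsoupias [2]. They compare the total gain with two benchmarks: the sum of the true window maxima, and the gain of the best offline algorithm with the same memory. Their algorithm, partition-greedy, has ratio $k/(k-1)$ against the first benchmark, and hence against both. Their lower bound for randomized algorithms is $1+1/(66k)+O(1/k^2)$ against the second. Against the first, the computation in their footnote 3 raises $1/66$ to $1/11$. They leave the tightening of these bounds as an open problem, in particular for constant $k$.

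**Our contributions.** We improve the upper and the lower bound for both benchmarks. As in [2], memory is measured in stored items and the end of the stream is not announced. All ratios are worst-case over $n$. Let

$$\rho(k)=\frac{\ln 2}{k\,(1-2^{-1/k})}=1+\frac{\ln 2}{2k}+O\Big(\frac1{k^2}\Big).$$

Against the window maximum, no algorithm with memory $k$ has ratio below $\rho(k+1)$ (Theorem 1). For every $k\ge2$, a simple randomized algorithm has ratio at most $\rho(k-1)$ against an oblivious adversary (Theorem 3). The two bounds thus agree up to two memory slots. The deterministic version of the algorithm has ratio $2^{1/k}\le 1+1/k$. This improves on partition-greedy for every $k$, including $k=1$, where the earlier bound is infinite. It is exactly optimal among deterministic algorithms that only compare values (Theorem 2). A deterministic algorithm that uses the numerical values does better for large $k$: it attains the optimal coefficient $\frac{\ln2}{2}$ (Theorem 4).

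Against an offline algorithm with memory $k$, we prove a randomized lower bound with coefficient $8/117$ (Theorem 5) and a deterministic upper bound with coefficient $(8\ln2)/27$ (Theorem 6). We do not determine the exact constant for this benchmark.

**Table 1.** Coefficient of $1/k$ in the optimal ratio as $k\to\infty$, deterministic or randomized

| Benchmark | From [2] | This paper |
|---|---|---|
| Window maximum | between $1/11$ and $1$ | exactly $(\ln 2)/2\approx0.347$ |
| Offline, memory $k$ | between $1/66$ and $1$ | between $8/117\approx0.068$ and $(8\ln2)/27\approx0.205$ |

**Related work.** The closest work is [2], and we know of no later improvement of its bounds. We take two ideas from it: keeping the largest item of each part of a partition of time, and proving lower bounds with a decreasing sequence followed by a possibly random number of zeros. Competitive analysis has also been applied to maintaining frequent items [9].

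The sliding window model is due to Datar et al. [8]. The algorithms of [4, 6] approximate the maximum at every step, with memory that depends on the range of the values. Block maxima are used in [3] to compute the maximum over a window of slightly variable length. Online checkpointing [1, 5] also asks how to spread $k$ retained time points, but there the points have no values and do not expire.

Two of our tools are standard: geometric sequences with a random shift in the exponent (see the survey [7]), and systematic sampling [10].

## 2 Model and notation

**Streams and memory.** A stream consists of items with nonnegative values $a_0,\dots,a_{T-1}$. We identify an item with its arrival time. Item $s$ is *alive* at times $s,\dots,s+n-1$. At time $t$, an algorithm retains at most $k$ alive items, chosen among item $t$ and the items it held before. An online algorithm knows $n$ and $k$, but neither $T$ nor the future values. Besides the items, our algorithms keep $O(k)$ numbers for bookkeeping.

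**Objective and benchmarks.** Let $g_t$ be the largest value held at time $t$, or $0$ if the memory is empty. Let $m_t$ be the largest alive value. Put $\mathrm{ALG}=\sum_{t<T}g_t$ and $\mathrm{MAX}=\sum_{t<T}m_t$. Let $\mathrm{OPT}\le\mathrm{MAX}$ be the best gain of an offline algorithm with memory $k$.

An algorithm has *ratio at most $R$ against* MAX if $\mathrm{MAX}\le R\cdot E[\mathrm{ALG}]$ for every $n$ and every stream fixed in advance. The ratio against OPT is defined in the same way. An algorithm is *comparison-based* if its decisions depend on the values only through their relative order.

Our lower bounds can be realized with rational values. Multiplying these by a suitable large integer and adding 1 shows that the bounds also hold for positive integer values, even if an additive constant is allowed in the ratio.

**Levels.** We often count gains one level $\theta>0$ at a time:

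$$\mathrm{ALG}=\int_0^\infty\#\{t:g_t\ge\theta\}\,d\theta,\qquad \mathrm{MAX}=\int_0^\infty\#\{t:m_t\ge\theta\}\,d\theta. \tag{1}$$

We write $x^+=\max(x,0)$. All constants in $O(\cdot)$ are absolute.

## 3 Competitive analysis against the window maximum

We begin with the lower bounds. Both suggest that, on a decreasing stream, the expiration times of the stored items should form a geometric progression. We then give algorithms based on this spacing.

### 3.1 Lower bounds

**Theorem 1.** *For every $k\ge1$, every algorithm with memory $k$, even a randomized or offline one, has ratio at least $\rho(k+1)$ against* MAX.

*Proof.* Let $f(x)=\frac1{1+x}-\frac12$. The stream consists of $a_t=f(t/n)$ for $0\le t<n$, followed by $n-1$ zeros. As $n\to\infty$,

$$\frac{\mathrm{MAX}}n\to f(0)+\int_0^1f(x)\,dx=\ln 2.$$

Fix any run, and let $nx_1\le\dots\le nx_k$ be the items held at time $n-1$, with $x_i=1$ for unused slots. Put $x_0=0$ and $x_{k+1}=1$. The first $n$ steps yield at most $n/2$. For $nx_{i-1}<s\le nx_i$, step $n-1+s$ yields at most $f(x_i)$. Hence

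$$\frac{\mathrm{ALG}}n\le\frac12+\sum_{i=1}^{k+1}(x_i-x_{i-1})f(x_i)=\sum_{i=1}^{k+1}\Big(1-\frac{1+x_{i-1}}{1+x_i}\Big).$$

The $k+1$ fractions on the right have product $1/2$. By the AM–GM inequality, the sum is at most $(k+1)(1-2^{-1/(k+1)})$. ∎

**Theorem 2.** *For every $k\ge1$, every deterministic comparison-based online algorithm with memory $k$ has ratio at least $2^{1/k}$ against* MAX.

*Proof.* Suppose that the ratio is at most $R$, and put $R'=R/(1-1/n)\ge1$. The algorithm makes the same decisions on all strictly decreasing streams of length $2n$.

Let $1\le x\le n$, and suppose that from time $e$ on the algorithm holds none of the items $0,\dots,x-1$. Let the values of these items tend to 1 and all other values tend to 0. In the limit, $\mathrm{MAX}=n+x-1$ and $\mathrm{ALG}\le e$. Therefore

$$n+x\le R'e. \tag{2}$$

Let $s_1<\dots<s_j$ be the items held at time $n-1$, and put $s_{j+1}=n$. Taking $x=s_{i+1}$ and $e=n+s_i$ gives $n+s_{i+1}\le R'(n+s_i)$ for $1\le i\le j$. In particular, $2n\le (R')^j(n+s_1)$. There are three cases.

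- If $s_1=0$, then $(R')^j\ge2$.
- If $s_1>0$ and $j<k$, apply (2) with $x=s_1$ and $e=n$ to get $(R')^{j+1}\ge2$.
- If $s_1>0$ and $j=k$, then $s_1,\dots,s_k$ already fill the memory at time $s_k$. Apply (2) with $x=s_1$ and $e=s_k$ to get $2s_k\le n+s_k\le (R')^{k-1}(n+s_1)\le (R')^ks_k$.

In all cases $(R')^k\ge2$. Now let $n\to\infty$. ∎

### 3.2 Upper bounds for every memory size

The algorithm *geometric-greedy* (Figure 1) uses thresholds $1=c_0<c_1<\dots<c_k=2$. It divides the stream into *phases*. The first item of a phase is its *leader*. A new phase begins when the leader expires or an item of at least the same value arrives. The thresholds divide each phase into at most $k$ parts, and slot $j$ keeps the largest item of part $j$. In particular, the leader stays in slot 0 throughout its phase.

```
GeometricGreedy, on arrival of item t:
  delete item t - n if it is stored
  if t = 0 or t = b + n or a[t] >= a[b] then b = t      {new phase}
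  let j satisfy c[j] <= 1 + (t - b)/n < c[j+1]
  if slot j is empty, or its item arrived before b,
     or its item has value <= a[t] then put item t in slot j
```
**Fig. 1.** The geometric-greedy algorithm. The current leader is `b`.

**Theorem 3.** *Against* MAX, *geometric-greedy has ratio*

*(a) at most $2^{1/k}$, if $k\ge1$ and $c_j=2^{j/k}$;*

*(b) at most $\rho(k-1)$, if $k\ge2$ and $c_j=2^{(j-U)/(k-1)}$ for $0<j<k$, where $U$ is uniform in $(0,1)$.*

*Proof.* We first claim that if item $s$ lies in part $j$ of the phase with leader $b$, then

$$g_t\ge a_s\quad\text{at all times } t \text{ with } b\le t<b+nc_j. \tag{3}$$

Note that $b+nc_j\le s+n$. During the phase, the leader ensures (3). If the next phase starts at a time $b'<b+n$, its leader has value at least $a_b$. The value of the leader decreases only when a leader expires, which cannot happen before $b'+n>s+n$. So (3) holds in this case.

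Otherwise, all later phases start at time $b+n$ or later, and none of them writes to slot $j$ before time $b+n+n(c_j-1)=b+nc_j$. At the end of the phase, slot $j$ holds an item that is no older and no smaller than $s$. This proves (3).

Now fix a level $\theta$, and call a phase *high* if its leader has value at least $\theta$. Every item of value at least $\theta$ lies in a high phase. Assign each time $t$ with $m_t\ge\theta$ to the last high phase that began at or before $t$.

Consider a high phase with leader $b$. Let $s$ be its last item of value at least $\theta$, and put $x=1+(s-b)/n\in[1,2)$. The times assigned to the phase form an interval $\{b,\dots,b+y-1\}$ with $y\le nx$. If $c_j\le x<c_{j+1}$, then by (3) we have $g_t\ge\theta$ for at least

$$\min(y,nc_j)\ge y\,c_j/x$$

of these times.

In case (a), $c_j/x\ge2^{-1/k}$. In case (b), the phases and the numbers $x,y$ do not depend on $U$. Moreover, $c_j$ is at least the largest number of the form $2^{(i-U)/(k-1)}$, $i\in\mathbb Z$, that does not exceed $x$. Hence

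$$E[c_j/x]\ge\int_0^12^{-v/(k-1)}\,dv=\frac1{\rho(k-1)}.$$

Sum over the high phases and apply (1). ∎

The algorithm is comparison-based, so part (a) matches Theorem 2.

### 3.3 Deterministic upper bound for large memory

We now attain the coefficient $\frac{\ln2}2$ without randomness. The algorithm *buffer-select* spends $o(k)$ slots on a fine record of the most recent items, and later keeps a best subset of a prescribed size. We give two rules for this size. The second is used in Section 4.

**Blocks.** Assume that $k$ exceeds a large absolute constant. Assume also that $n>k$, since otherwise the whole window fits in memory. Put

$$\delta=k^{-1/4},\qquad \ell=\lceil\delta^2n\rceil,\qquad p=\lfloor n/\ell\rfloor,\qquad \Delta=\delta n/k.$$

Then $\ell\le2\delta^2n$, $p=\Theta(\delta^{-2})$, $p\ell=(1-O(\delta^2))n$ and $\delta^{-3}=\delta k$.

*Block* $i$ is $B_i=\{i\ell,\dots,(i+1)\ell-1\}$. Let $A_i$ be its largest value, or 0 if it has no items (for instance, if $i<0$). An item of block $i$ is alive throughout blocks $i+1,\dots,i+p-1$. Define

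$$\psi(a)=1-\Big|\frac ap-\frac12\Big|,\qquad P_i=\max_{0\le a<p}\psi(a)A_{i-a},$$

and let $\alpha_i$ be the smallest $a\in\{0,\dots,p-1\}$ that maximizes $A_{i-a}$. Note that $\frac12\le\psi(a)\le1$ and $A_i\le2P_i$.

Each block is cut into $O(\delta k)$ segments of length $\lceil\Delta\rceil$, the last possibly shorter. While a block is arriving, the algorithm holds a largest item seen so far in each segment. These items are the *candidates*. For a complete block $i$ and $0<\theta\le A_i$, let $\tau_i(\theta)$ be its last candidate of value at least $\theta$. The function $\tau_i$ is nonincreasing, and

$$\tau_i(\theta)\ge s-\Delta\quad\text{whenever } s\in B_i \text{ and } a_s\ge\theta. \tag{4}$$

**Bands and selections.** When block $i$ is complete, cut $(0,A_i]$ from the top into *bands* $J=(\beta',\beta]$ of width $\delta^3P_i$, the lowest possibly narrower. Let $w_J$ be the width of $J$. The *points* of $J$ are the items $\tau_i(\theta)$, $\theta\in J$, and the first of them is $\tau_i(\beta)$. Let $d_J$ be the distance from the first point to the last. Since $\tau_i$ is monotone, $\sum_Jd_J\le\ell$ in each block.

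A *selection* for $J$ is a set of its points that includes the first. The *lag* of a level $\theta\in J$ is the distance from $\tau_i(\theta)$ back to the last selected point at or before it. That selected point has value at least $\theta$. The *cost* of a selection is the integral of the lag over $J$. Let $L_J(q)$ be the least cost of a selection with at most $q$ points besides the first.

If $d_J=0$, the cost is zero. Otherwise, for every integer $q\ge1$,

$$L_J(q)\le\frac{w_Jd_J}{2q}. \tag{5}$$

To see this, take a uniformly shifted grid of spacing $d_J/q$. Exactly $q$ grid positions lie after the first point and not after the last. For each of them, select the earliest point at or after it. The lag of $\theta$ is at most the distance from $\tau_i(\theta)$ back to the grid, whose mean is $d_J/(2q)$.

**The algorithm.** Let $K=(1-C\delta)k$ for a sufficiently large absolute constant $C$. When block $i$ is complete, buffer-select chooses for each of its bands $J$ a selection attaining $L_J(q_J)$. The *quota* $q_J$ is given by one of the following rules, fixed in advance:

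$$\text{(Q1)}\quad q_J=\Big\lceil\frac{K\,d_J}{(p+\alpha_i)\,\ell\ln2}\Big\rceil,\qquad\qquad\text{(Q2)}\quad q_J=\Big\lceil K\sqrt{\frac{w_Jd_J}{(2\ln2)\,nP_i}}\;\Big\rceil.$$

A band $(\beta',\beta]$ is *active* until a later block is completed with maximum at least $\beta$. An item of a completed block is kept as long as it is alive and selected by an active band.

**Lemma 1.** *With either rule, buffer-select holds at most $k$ items.*

*Proof.* Consider a time in block $I$. Blocks $I$ and $I-p-1$ contribute $O(\delta k)$ items, and older blocks have expired. Let $H$ be the largest value in blocks $I-p,\dots,I-1$. We may assume $H>0$. Let $u$ be the last of these blocks with $A_u=H$. Blocks $I-p,\dots,u-1$ have no active bands. For $u\le i<I$ we have

$$\alpha_i\ge i-u,\qquad P_i\ge\psi(i-u)H\ge H/2.$$

Put $D_i=(A_i-\max_{i<j<I}A_j)^+$, where an empty maximum is 0. Then $\sum_{u\le i<I}D_i=H$. Block $i$ has at most $D_i/(\delta^3P_i)+1$ active bands, of total width at most $D_i+\delta^3P_i$. So there are at most $2\delta^{-3}+p=O(\delta k)$ active bands in these blocks. Their first points and the rounding of their quotas account for $O(\delta k)$ items.

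Under (Q1), the unrounded quotas sum to at most

$$\frac K{\ln2}\sum_{a=0}^{p-1}\frac1{p+a}=(1+O(\delta^2))K.$$

Under (Q2), the Cauchy–Schwarz inequality bounds their sum by

$$\frac K{\sqrt{2\ln2}}\Big(\sum_{u\le i<I}\frac{(D_i+\delta^3P_i)\,\psi(i-u)}{P_i}\Big)^{1/2}\Big(\sum_{u\le i<I}\frac{\ell}{n\,\psi(i-u)}\Big)^{1/2}.$$

The first sum is at most $1+p\delta^3=1+O(\delta)$. The second is at most $\frac1p\sum_{a<p}1/\psi(a)=2\ln2+O(1/p)$.

With either rule, the memory used is at most $K+O(\delta k)$, with a constant independent of $C$. This is at most $k$ when $C$ is large enough. ∎

**Gains and losses.** Let $E_i=\{t: 0\le t<T,\ t-n+1\in B_i\}$ be the set of times at which the window starts in block $i$. Let $\mathcal I=\{i\ge0:E_i\ne\emptyset\}$. For $i\in\mathcal I$, all blocks up to $i+p-1$ are complete by the first time in $E_i$. Put

$$G_i=\max(A_{i+1},\dots,A_{i+p-1}).$$

Call $i\in\mathcal I$ *exposed* if $A_i>G_i$. Call a subset of $\mathcal I$ *separated* if any two of its elements differ by at least $p$.

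**Lemma 2.**

*(a) Every separated set $X$ satisfies $n\sum_{i\in X}P_i\le(1+O(\delta^2))\,\mathrm{MAX}$. Consequently, $n\sum_{i\in\mathcal I}P_i=O(\delta^{-2})\,\mathrm{MAX}$.*

*(b) We have $\sum_{i\text{ exposed}}(A_i-G_i)(p+\alpha_i)\ell\le(1+O(\delta^2))\,\mathrm{MAX}$. Consequently, $n\sum_{i\text{ exposed}}(A_i-G_i)=O(\mathrm{MAX})$.*

*Proof.* (a) Let $i\in X$ and $P_i=\psi(a)A_{i-a}>0$. We have $m_t\ge A_{i-a}$ throughout block $i+h$, for every integer $h$ in $(-a,p-a)\cap(-p/2,p/2)$. This interval has length $p\psi(a)$, so it contains at least $p\psi(a)-1\ge(p-2)\psi(a)$ integers. The corresponding blocks contribute at least $(p-2)\ell P_i$ to MAX, and different $i\in X$ use disjoint sets of blocks. For the consequence, split $\mathcal I$ into residue classes modulo $p$.

(b) Fix $\theta$, and consider the exposed $i$ with $G_i<\theta\le A_i$. For such an $i$, the maxima of blocks $i-\alpha_i$ and $i$ give $m_t\ge\theta$ throughout the $p+\alpha_i-1$ blocks $i-\alpha_i+1,\dots,i+p-1$.

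These ranges of blocks are disjoint. Indeed, let $i<i'$ be two such indices. Blocks $i+1,\dots,i+p-1$ have maxima below $\theta$. This gives $i'\ge i+p$, hence $i'-\alpha_{i'}>i$, and hence $i'-\alpha_{i'}\ge i+p$. Integrating over $\theta$ yields $\sum_{i\text{ exposed}}(A_i-G_i)(p+\alpha_i-1)\ell\le\mathrm{MAX}$. ∎

For exposed $i$, let $\mathcal J_i$ be the set of bands of block $i$ that meet $(G_i,A_i]$.

**Lemma 3.** *With either rule,*

$$\mathrm{MAX}-\mathrm{ALG}\le\sum_{i\text{ exposed}}\ \sum_{J\in\mathcal J_i}L_J(q_J)+O(\delta/k)\,\mathrm{MAX}.$$

*Proof.* Let $t\in E_i$, where $i$ may be negative. Every item that has arrived in a block after $i$ has value at most $g_t$. To see this, suppose that the largest such value is positive, and take the last block in which it has appeared. If that block is incomplete, a candidate has this value. Otherwise the top band of the block is active, and its first point is alive and has this value.

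Now suppose that $g_t<\theta\le m_t$. Then all alive items of value at least $\theta$ lie in $B_i$. So $i$ is exposed, $\theta\in(G_i,A_i]$, and the band of block $i$ that contains $\theta$ is active. The selected point $\tau_i(\theta)-\mathrm{lag}(\theta)$ must therefore have expired. Together with (4), this gives

$$\tau_i(\theta)-\mathrm{lag}(\theta)+n\le t\le\tau_i(\theta)+\Delta+n-1.$$

For given $i$ and $\theta$ there are at most $\mathrm{lag}(\theta)+\Delta$ such times. Integrate over $\theta\in(G_i,A_i]$ and sum over $i$. By Lemma 2(b), the terms $\Delta$ contribute $O(\delta/k)\,\mathrm{MAX}$. ∎

**Theorem 4.** *For all sufficiently large $k$, buffer-select with rule (Q1) is a deterministic online algorithm with memory $k$ whose ratio against* MAX *is at most*

$$1+\frac{\ln2}{2k}+O(k^{-5/4}).$$

*Proof.* By (5), each band of block $i$ satisfies $L_J(q_J)\le\frac{\ln2}{2K}\,w_J(p+\alpha_i)\ell$. The bands in $\mathcal J_i$ have total width at most $A_i-G_i+\delta^3P_i$, and $(p+\alpha_i)\ell\le2n$. So the double sum in Lemma 3 is at most

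$$\frac{\ln2}{2K}\sum_{i\text{ exposed}}\Big((A_i-G_i)(p+\alpha_i)\ell+2\delta^3nP_i\Big)\le\frac{\ln2}{2k}\,(1+O(\delta))\,\mathrm{MAX},$$

by Lemma 2. The theorem follows from Lemmas 1 and 3. ∎

## 4 Competitive analysis against an adversary with memory k

The stream of Theorem 1 hurts an offline algorithm as much as an online one. Against OPT, only the additional loss caused by not knowing the future counts.

### 4.1 Randomized lower bound

**Theorem 5.** *Every randomized online algorithm with memory $k$ has ratio at least $1+\frac8{117k}-O(1/k^2)$ against* OPT. *This holds for every window size $n$ that is a multiple of $2k$.*

*Proof.* Let $k\ge2$, $n=2kD$ and $h=\lfloor k/2\rfloor$. The stream has $k+h$ nonzero items, with arrival times $t_j$ and values $v_j$. They are defined by $t_1=0$, $v_{k+h+1}=0$ and

$$t_j-t_{j-1}=\begin{cases}D&2\le j\le k\\2D&j>k,\end{cases}\qquad v_j-v_{j+1}=\begin{cases}2&j\le k\\3&j>k.\end{cases}$$

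All of them arrive before time $n$. The stream has length $t_k+n$ with probability $2/3$, and length $t_{k+h}+n$ with probability $1/3$.

For $j\ge2$, the window maximum during $[t_{j-1}+n,\,t_j+n)$ is $v_j$. An algorithm that does not hold the $j$-th item at time $n-1$ earns at most $v_{j+1}$ per step in this interval. Its expected loss there is at least $2D$: this is immediate for $j\le k$, and for $j>k$ it is at least $\frac13\cdot3\cdot2D$. The online memory at time $n-1$ is independent of the length of the stream, and it misses at least $h-1$ items with $j\ge2$. Hence

$$E[\mathrm{MAX}-\mathrm{ALG}]\ge2D(h-1).$$

On the short stream, an offline algorithm keeps the first $k$ nonzero items and loses nothing. On the long stream, it omits those numbered $2,4,\dots,2h$ and loses $2Dh$. Therefore

$$E[\mathrm{OPT}-\mathrm{ALG}]\ge2D(h-1)-\tfrac23Dh=\big(\tfrac23k-O(1)\big)D.$$

On the other hand,

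$$E[\mathrm{ALG}]\le E[\mathrm{MAX}]=nv_1+D\sum_{j=2}^kv_j+\frac{2D}3\sum_{j>k}v_j=\Big(7+\frac52+\frac14\Big)k^2D+O(kD).$$

An algorithm of ratio $R$ satisfies $E[\mathrm{OPT}]\le R\,E[\mathrm{ALG}]$ on this distribution. Since $\frac23\big/\frac{39}4=\frac8{117}$, the theorem follows. ∎

### 4.2 Deterministic upper bound

We compare the algorithm's selection in each band with the adversary's. The adversary may spend more memory on a band than the algorithm does, and the next lemma bounds the advantage this gives.

**Lemma 4.** *For every band $J$ and all integers $q\ge1$ and $N\ge0$,*

$$L_J(q)\le L_J(N)+\frac4{27}\cdot\frac{w_Jd_J\,(N+1)}{q^2}.$$

*Proof.* Assume $d_J>0$, and put $\varepsilon=4d_J(N+1)/(27q^2)$. Let $x_0<\dots<x_r$, with $r\le N$, be a selection attaining $L_J(N)$. We keep $x_0$ and a random set of at most $q$ of the other points, so that the expected distance from each $x_j$ back to the last kept point is at most $\varepsilon$. The expected cost then grows by at most $w_J\varepsilon$, which proves the lemma.

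Let $h_j=x_j-x_{j-1}$ and $z_0=0$. For $j=1,\dots,r$, let $z_j>0$ be the unique solution of

$$z_j+\min(1,z_jz_{j-1})=h_j/\varepsilon. \tag{6}$$

Put $\pi_j=z_j/(1+z_j)$. We use systematic sampling [10]: draw $U$ uniformly from $[0,1)$, and keep $x_j$ if the interval $(\pi_1+\dots+\pi_{j-1},\ \pi_1+\dots+\pi_j]$ meets $U+\mathbb Z$.

We first bound the distances. The probability that none of $x_l,\dots,x_j$ is kept is $(1-\pi_l-\dots-\pi_j)^+$. So the expected distance for $x_j$ is

$$e_j=\sum_{l=1}^jh_l\,(1-\pi_l-\dots-\pi_j)^+.$$

Let $y_j=\min(1,\pi_j/(1-\pi_{j-1}))$. Multiplying (6) by $1-\pi_j$ gives $h_j(1-\pi_j)=\varepsilon y_j$. Also, $(v-\pi_j)^+\le(1-y_j)v$ for $0\le v\le1-\pi_{j-1}$. Hence $e_j\le y_j\varepsilon+(1-y_j)e_{j-1}$. Since $e_0=0$, induction gives $e_j\le\varepsilon$.

It remains to show that $\sum_j\pi_j\le q$, which implies that at most $q$ points besides $x_0$ are kept. Put $z_{r+1}=\pi_{r+1}=0$. For $1\le j\le r+1$, define

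$$Z_j=\frac{z_{j-1}+z_j}2+\min(1,z_{j-1}z_j),\qquad\bar\pi_j=\frac{\pi_{j-1}+\pi_j}2.$$

We use the fact that $x(1-x)^2$ and $x^2(1-x)$ are at most $4/27$ on $[0,1]$. If $z_{j-1}z_j\le1$, then

$$Z_j=\frac{\bar\pi_j}{(1-\pi_{j-1})(1-\pi_j)}\ge\frac{\bar\pi_j}{(1-\bar\pi_j)^2}\ge\frac{27}4\bar\pi_j^2.$$

Otherwise,

$$Z_j=\frac12\Big(\frac1{1-\pi_{j-1}}+\frac1{1-\pi_j}\Big)\ge\frac1{1-\bar\pi_j}\ge\frac{27}4\bar\pi_j^2.$$

Summing (6), and using $\sum_j\bar\pi_j=\sum_j\pi_j$ and the Cauchy–Schwarz inequality, we obtain

$$\frac{27q^2}{4(N+1)}=\frac{d_J}\varepsilon\ge\sum_{j=1}^r\frac{h_j}\varepsilon=\sum_{j=1}^{r+1}Z_j\ge\frac{27}4\cdot\frac{(\sum_j\pi_j)^2}{N+1}.$$

Thus $\sum_j\pi_j\le q$. ∎

**Theorem 6.** *For all sufficiently large $k$, buffer-select with rule (Q2) is a deterministic online algorithm with memory $k$ whose ratio against* OPT *is at most*

$$1+\frac{8\ln2}{27k}+O(k^{-9/8}).$$

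*Proof.* We bound the double sum in Lemma 3. Call an exposed block $i$ *regular* if $|E_i|=\ell$ and $\max(A_{i+p},A_{i+p+1})\le G_i$. Call a band *regular* if its block $i$ is regular and the band is contained in $(G_i,A_i]$.

*The other bands are negligible.* By (5) and (Q2), we have $L_J(q_J)=O(1/k)\sqrt{w_Jd_J\,nP_i}$. Since $\sum_Jd_J\le2\delta^2n$ in each block, Cauchy–Schwarz shows that any family of bands of block $i$ with total width $w$ has total cost

$$O(\delta n/k)\sqrt{wP_i}. \tag{7}$$

For a regular block $i$, at most one band of $\mathcal J_i$ is not regular. By (7), it costs $O(\delta^{5/2}nP_i/k)$. By Lemma 2(a), these costs sum to $O(\delta^{1/2}/k)\,\mathrm{MAX}$.

At most one $i\in\mathcal I$ has $|E_i|<\ell$. If $\max(A_{i+p},A_{i+p+1})>G_i$, then every $i'$ with $i+2\le i'\le i+p-1$ satisfies $A_{i'}\le G_i<G_{i'}$ and is not exposed. So the exposed blocks that are not regular form a union of three separated sets. By (7) with $w\le A_i\le2P_i$, and by Lemma 2(a), all their bands together cost $O(\delta/k)\,\mathrm{MAX}$.

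*Comparison with the adversary.* Fix an optimal offline run, and let $\hat m_t$ be the largest value it holds at time $t$. For $i\in\mathcal I$, let $S_i$ be the set of items of $B_i$ that it holds at time $i\ell+n-1$, the first time in $E_i$.

Let $i$ be regular and $\theta\in(G_i,A_i]$. Let $s(\theta)$ be the last item of $S_i$ with value at least $\theta$, or $i\ell-1$ if there is none. During $E_i$ the window lies within blocks $i,\dots,i+p+1$, so all its items of value at least $\theta$ lie in $B_i$. Thus every $t$ with $s(\theta)+n\le t<\tau_i(\theta)+n$ belongs to $E_i$ and satisfies $\hat m_t<\theta\le m_t$. Hence

$$\int_{G_i}^{A_i}(\tau_i(\theta)-s(\theta))^+\,d\theta\le\sum_{t\in E_i}(m_t-\hat m_t). \tag{8}$$

For a regular band $J=(\beta',\beta]$ of block $i$, let $N_J$ be the number of items $s\in S_i$ with $a_s\in J$. Consider the selection consisting of $\tau_i(\beta)$ and the points $\tau_i(a_s)$ for these items. For every $\theta\in J$, it has a point in $[s(\theta)-\Delta,\ \tau_i(\theta)]$. If $s(\theta)\in S_i$, then $\tau_i(\min(a_{s(\theta)},\beta))$ is such a point by (4). Otherwise $\tau_i(\beta)$ is one. So the lag of $\theta$ is at most $\tau_i(\theta)-s(\theta)+\Delta$. By (8) and Lemma 2(b),

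$$\sum_{J\text{ regular}}L_J(N_J)\le\mathrm{MAX}-\mathrm{OPT}+O(\delta/k)\,\mathrm{MAX}. \tag{9}$$

Put $\kappa=(8\ln2)/27$. Lemma 4 and (Q2) give, for every regular band $J$ of block $i$,

$$L_J(q_J)\le L_J(N_J)+\frac{\kappa\,nP_i}{K^2}\,(N_J+1). \tag{10}$$

(This is trivial if $d_J=0$.)

*Summing the last term of (10).* Block $i$ has at most $(A_i-G_i)/(\delta^3P_i)+1$ regular bands. By Lemma 2, the terms "$+1$" in (10) contribute $O(\delta^{-3}/k^2)\,\mathrm{MAX}=O(\delta/k)\,\mathrm{MAX}$ in total.

Within block $i$ we have $\sum_JN_J\le|S_i|$. List the items of $\bigcup_{i\in\mathcal I}S_i$ in order of arrival. Suppose that two items $k$ positions apart lay in blocks $i\le i'<i+p$. Then these two and the items listed between them would all be held at time $(i'+1)\ell-1\le i\ell+n-1$. This is impossible with memory $k$. So, if we deal the list cyclically into $k$ classes, the items of each class lie in distinct blocks that form a separated set. Lemma 2(a) now gives

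$$n\sum_{i\in\mathcal I}|S_i|\,P_i\le(1+O(\delta^2))\,k\cdot\mathrm{MAX}.$$

Hence the terms $\kappa nP_iN_J/K^2$ in (10) sum to at most $(\kappa+O(\delta))\,\mathrm{MAX}/k$.

Combining these estimates with (9) and Lemma 3, we get

$$\mathrm{OPT}-\mathrm{ALG}\le\frac{\kappa+O(\delta^{1/2})}k\,\mathrm{MAX}.$$

Theorem 3(a) implies $\mathrm{MAX}\le2^{1/k}\,\mathrm{OPT}$, and $\delta^{1/2}=k^{-1/8}$. This gives the stated ratio, and Lemma 1 gives the memory bound. ∎

## 5 Conclusions and open problems

Against the window maximum, the worst-case price of keeping only $k$ items is $\frac{\ln2}{2k}$ to first order. Neither randomization nor knowledge of the future lowers it. For comparison-based algorithms, randomization halves the first-order term.

Against an adversary with memory $k$ the coefficient is strictly smaller, and its value remains open. We also do not know whether it is the same for deterministic and randomized algorithms. For fixed $k$, the exact ratio of unrestricted algorithms is open for both benchmarks. For example, for $k=1$ our bounds against the window maximum are $\rho(2)$ and $2$.
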